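\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\mat}[1]{\bm{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Unanimous votes and the optimal efficiency of soft-labels\\ in supervised classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training examples are often labelled by a group of $m$ experts. Under a Dirichlet-Multinomial model for the votes with overdispersion parameter $\alpha$, Ahfock and McLachlan showed that logistic regression on the vote counts has asymptotic efficiency $k=m(1+\alpha)/(m+\alpha)$ relative to logistic regression on the ground-truth labels. That figure describes one estimator in the large-sample limit. We determine, up to constant factors, what the votes are worth to the best procedure in finite samples. An explicit adjustment of the counts, which uses $\alpha$, gives a logistic regression whose asymptotic efficiency is strictly larger than $k$ for every $m\ge3$ and can exceed the ceiling $1+\alpha$ by any factor. We then find the minimax number of examples needed to reach a given excess error rate, and show that the adjusted estimator attains it. The constants do not depend on the dimension, the signal strength, the accuracy, $m$ or $\alpha$. At high accuracy the votes are worth at least a constant multiple of $k$ ground-truth labels. At moderate accuracy their worth is at most logarithmic in $m$, whatever procedure is used.
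\end{abstract}

\section{Introduction}
When several experts label the same example, the split of their votes indicates how far the example lies from the decision boundary. A single ground-truth label says much less about this distance. Anyone planning an annotation study therefore needs an exchange rate between examples labelled by a group and examples with a ground-truth label.

\citet{AM} gave such a rate for two classes with logistic posterior probabilities. They modelled the votes of $m$ experts by a Dirichlet-Multinomial distribution centred at the posterior probabilities, with overdispersion parameter $\alpha$ (their $\alpha_0$). Their Theorems 1 and 2 state that logistic regression on the vote counts has asymptotic relative efficiency (ARE)
\begin{equation}\label{eq:k}
k=\frac{m(1+\alpha)}{m+\alpha}<1+\alpha
\end{equation}
with respect to logistic regression on the ground-truth labels. This leaves two questions open. Is the ceiling $1+\alpha$ a property of the votes, or only of the estimator? And what is the exchange rate when the sample is not large relative to the dimension, the signal strength and the group size?

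We answer both. Suppose that there are $p$ features and that the slope vector has length of order $B\ge1$. Let $\mathrm{RE}(\eps)$ be the minimax number of examples needed for excess error rate $\eps$ with ground-truth labels, divided by the number needed with votes. Under a condition on the features that permits heavy tails, our main result is
\begin{equation}\label{eq:main}
\mathrm{RE}(\eps)\asymp\min\left\{\frac1\eps,\ 1+\frac{\log(1+kB\eps)}{B\eps}+\frac{\min(B,L)}{1+B\eps}\right\},
\qquad L=1+\log\sum_{i=0}^{m-1}\frac{\alpha}{\alpha+i}.
\end{equation}
Here $\asymp$ means equality up to factors that do not depend on $p$, $B$, $\eps$, $m$ or $\alpha$. The rate \eqref{eq:k} is the limit of the logarithmic term as $\eps\to0$. The last term comes from examples on which the group is unanimous or nearly so.

Section \ref{sec:manual} reviews earlier work and constructs the adjusted counts. Section \ref{sec:re} first improves on \eqref{eq:k} under the assumption of \citet{AM}, and then proves the upper and lower bounds that give \eqref{eq:main}. Section \ref{sec:normal} shows that the gain over \eqref{eq:k} is unbounded in two-class normal discrimination. Section \ref{sec:conclusion} discusses limitations.

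\section{Manual labelling}\label{sec:manual}
\subsection{Prior work}
For two classes the Dirichlet-Multinomial model is a beta-binomial regression. Its estimation by maximum likelihood \citep{Crowder} and by quasi-likelihood \citep{Williams} is classical. Maximum likelihood is asymptotically efficient under the usual conditions, although the log-likelihood need not be concave. Besides \citet{AM}, the closest study of multiple labels is \citet{CAD}. For conditionally independent labellers in a logistic model with normal features, they find an asymptotic gain of $m$ from using all the labels and of order $\sqrt m$ from the majority vote. They also treat misspecified links. In both papers $n\to\infty$ with everything else fixed.

Finite-sample theory has concentrated on one label per example. With normal features, \citet{HM} found the sample complexity of estimating the direction of the slope up to logarithmic factors, extending the noiseless lower bound of \citet{Long}. \citet{CLM} gave sharp guarantees for the maximum likelihood estimate when $n$ is at least of order $pB$, with extensions to other feature distributions. \citet{CM} found the minimax rate for the whole coefficient vector in the same range. These results do not cover overdispersed votes, and much of the behaviour in \eqref{eq:main} occurs at sample sizes below $pB$.

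Our proofs use several known devices. The adjusted counts come from a weighted martingale estimating function in the manner of \citet{Godambe}. The upper bound combines localisation by convexity, as in \citet{CLM}, with the curvature inequality of \citet{Bach}, the small-ball method of \citet{KM}, and restriction to a band around the decision boundary, as in \citet{BL}. The lower bound uses a volume form of Fano's inequality \citep{DW} and a truncation of likelihood ratios, a standard way of comparing Kullback--Leibler and Hellinger distances \citep{WS}.

\subsection{Group labelling}
For a feature vector $\vect Y\in\mathbb R^p$ and $\vect\beta=(\beta_0,\vect\beta_1^\T)^\T$, write $\vect X=(1,\vect Y^\T)^\T$ and
\[
\eta=\vect\beta^\T\vect X,\qquad b(\eta)=\log(1+e^\eta),\qquad \tau=b'(\eta),\qquad t=b''(\eta)=\tau(1-\tau).
\]
Note that $e^{-|\eta|}/4\le t\le e^{-|\eta|}$. Let $Z$ be the ground-truth label and $S$ the number of positive votes. The following is Assumption 1 of \citet{AM}.

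\begin{assumption}\label{as:1}
The triples $(\vect Y_j,Z_j,S_j)$, $j=1,\ldots,n$, are independent copies of $(\vect Y,Z,S)$, and $\vect Y$ has a positive definite covariance matrix. Given $\vect Y$, the label $Z$ is Bernoulli$(\tau)$, and $S$ is beta-binomial with $m$ trials and parameters $\alpha\tau$ and $\alpha(1-\tau)$, where $0<\alpha<\infty$.
\end{assumption}

In the rest of this section, probabilities and expectations are conditional on $\vect Y$. Sums and products over $i$ run from $0$ to $m-1$. Put
\[
\gamma_i=\frac{\alpha}{\alpha+i},\qquad \omega_i=\frac{\alpha+1}{\alpha+i+1},\qquad K=\sum_i\gamma_i,\qquad L=1+\log K.
\]
Telescoping gives $\sum_i\gamma_i\omega_i=k$, so $1\le k\le K$.

By the P\'olya urn representation \citep{BM}, we may take $S=T_m$, where $T_i=V_1+\cdots+V_i$ and the binary votes $V_i$ satisfy
\[
\pi_i=\pr(V_{i+1}=1\mid V_1,\ldots,V_i)=\frac{\alpha\tau+T_i}{\alpha+i}.
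\]
Given $S$, all orderings of the votes are equally likely. Splitting according to the position of the first positive vote gives
\begin{equation}\label{eq:first}
\pr(S>0)=\tau\sum_i\gamma_i\pr(T_i=0)=1-\prod_i(1-\tau\gamma_i).
\end{equation}
The same holds for $\pr(S<m)$, with $1-\tau$ in place of $\tau$ and $\{T_i=i\}$ in place of $\{T_i=0\}$. Let $U_i=\{T_i\in\{0,i\}\}$ be the event that the first $i$ votes agree. The two events forming $U_i$ are disjoint except when $i=0$, so
\begin{equation}\label{eq:Lambda}
\Lambda(\eta):=t\sum_i\gamma_i\pr(U_i)=(1-\tau)\pr(S>0)+\tau\pr(S<m)-t\le\min(1,Kt).
\end{equation}
This quantity controls the information that $S$ carries beyond order $kt$.

\begin{lemma}\label{lem:fisher}
The Fisher information for $\eta$ in $S$ satisfies $I(\eta)\le 2kt+\Lambda(\eta)$.
\end{lemma}
\begin{proof}
Up to a term free of $\tau$, the log-likelihood is $\sum_{0\le l<S}\log(\alpha\tau+l)+\sum_{0\le l<m-S}\log\{\alpha(1-\tau)+l\}$. Differentiating twice in $\tau$ and using $d\tau/d\eta=t$,
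\[
I(\eta)=\alpha^2t^2\sum_{l\ge0}\left[\frac{\pr(S>l)}{(\alpha\tau+l)^2}+\frac{\pr(m-S>l)}{\{\alpha(1-\tau)+l\}^2}\right].
\]
By \eqref{eq:first}, the contribution of $l=0$ is $t\sum_i\gamma_i\{(1-\tau)\pr(T_i=0)+\tau\pr(T_i=i)\}\le\Lambda(\eta)$. Since $\E S=m\tau$,
\[
\alpha^2t^2\sum_{l\ge1}\frac{\pr(S>l)}{(\alpha\tau+l)^2}\le\alpha^2t^2\min\left\{\frac1{\alpha\tau},\frac{m\tau}{\alpha^2\tau^2}\right\}=t(1-\tau)\min(\alpha,m).
\]
The remaining terms likewise contribute at most $t\tau\min(\alpha,m)$. Finally, $\min(\alpha,m)\le2k$.
\end{proof}

\subsection{Unanimous votes}
We shall see that the score for logistic regression on the counts gives weight $\omega_i$ to the residual $V_{i+1}-\pi_i$. We raise this weight to $\lambda_i$ for as long as the votes agree, where
\[
\lambda_i=\frac1{2-\gamma_i}\in[\tfrac12,1],\qquad d_i=\lambda_i-\omega_i=\frac{i(i-1)}{(\alpha+2i)(\alpha+i+1)}\ge0,
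\]
and then average over the orderings. To express the result, let $r_i(s)=\binom si/\binom mi$ and $e_i(s)=r_i(s)-r_{i+1}(s)$. Given $S=s$, these are the probabilities that the initial run of positive votes has length at least $i$ and exactly $i$. Define
\begin{equation}\label{eq:phi}
\phi(s)=\frac{ks}{m}+\sum_i d_i\{\gamma_ir_i(s)+e_i(m-s)-e_i(s)\},\qquad N(s)=\phi(s)+\phi(m-s).
\end{equation}
An example with $s$ positive votes will be treated as having $\phi(s)$ positive and $\phi(m-s)$ negative labels. The corresponding residual is $\psi=\phi(S)-\tau N(S)$.

\begin{lemma}\label{lem:counts}
The adjusted counts have the following properties.
\begin{enumerate}
\item[(a)] For all $s$, $\phi(s)\ge0$ and $k\le N(s)\le\phi(m)$.
\item[(b)] Write $\psi=\xi+\zeta$ with $\xi=k(S/m-\tau)$. Then $\E\xi=\E\zeta=0$, $\E\xi^2=kt$ and $\E\zeta^2\le\Lambda(\eta)$.
\item[(c)] The functions $H(\eta)=t\,\E N(S)$ and $G(\eta)=\E\psi^2$ satisfy $H\ge\max(kt,\Lambda/2)$ and
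\[
2H(\eta)-G(\eta)\ge kt+\Gamma(\eta),\qquad \Gamma(\eta):=t\sum_i\frac{\gamma_id_i^2}{\lambda_i}\pr(U_i).
\]
\item[(d)] There is an absolute constant $c>0$ such that $\pr\{tN(S)\ge c\}\ge c$ for $0\le\eta\le L$. For $\eta\ge L$, $\pr(S=m)\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $d_0=d_1=0$ and $d_i\le1$, we have $\sum_id_ie_i(s)\le r_1(s)=s/m$. Hence $\phi\ge0$. Also $\phi(0)=0$, and
\begin{equation}\label{eq:N}
N(S)=k+\sum_i\gamma_id_i\pr(U_i\mid S)\ge\frac12\sum_i\gamma_i\pr(U_i\mid S),
\end{equation}
where the inequality uses $k=\sum_i\gamma_i\omega_i$ and $\omega_i+d_i\ge1/2$. The equality gives $k\le N(s)\le N(m)=\phi(m)$.

(b) and (c). From $\pi_{i+1}-\pi_i=(V_{i+1}-\pi_i)/(\alpha+i+1)$ we obtain
\[
\sum_i\omega_i(V_{i+1}-\pi_i)=(\alpha+1)(\pi_m-\pi_0)=\xi .
\]
The beta-binomial variance $mt(m+\alpha)/(1+\alpha)$ gives $\E\xi^2=kt$. Let $\widetilde\zeta=\sum_id_i\ind_{U_i}(V_{i+1}-\pi_i)$, which is a sum of martingale differences. We have $\pi_i=\tau\gamma_i$ on $\{T_i=0\}$ and $1-\pi_i=(1-\tau)\gamma_i$ on $\{T_i=i\}$. Therefore
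\[
\E(\widetilde\zeta\mid S)=\sum_id_i\{e_i(m-S)-\tau\gamma_ir_i(m-S)-e_i(S)+(1-\tau)\gamma_ir_i(S)\}=\zeta,
\]
and so $\E\zeta=0$.

For $i\ge1$, write $\pr(T_i=0)=(1-\tau)\nu_0$ and $\pr(T_i=i)=\tau\nu_1$, where $\nu_0=\prod_{l=1}^{i-1}(1-\tau\gamma_l)$ and $\nu_1=\prod_{l=1}^{i-1}\{1-(1-\tau)\gamma_l\}$. Then $2\pr(U_i)-\nu_0-\nu_1=(1-2\tau)(\nu_0-\nu_1)\ge0$, so
\[
\E\{\pi_i(1-\pi_i)\ind_{U_i}\}=t\gamma_i\{(1-\gamma_i)(\nu_0+\nu_1)+\gamma_i\pr(U_i)\}\le t\gamma_i\pr(U_i)/\lambda_i.
\]
Jensen's inequality and the orthogonality of martingale differences now give
\begin{align*}
\E\zeta^2&\le\E\widetilde\zeta^{\,2}\le t\sum_i\gamma_i\pr(U_i)\,d_i^2/\lambda_i\le\Lambda,\\
G&\le\E(\xi+\widetilde\zeta)^2\le kt+t\sum_i\gamma_i\pr(U_i)(\lambda_i^2-\omega_i^2)/\lambda_i.
\end{align*}
By \eqref{eq:N}, $H=kt+t\sum_i\gamma_id_i\pr(U_i)\ge\max(kt,\Lambda/2)$. The identity $2d_i-(\lambda_i^2-\omega_i^2)/\lambda_i=d_i^2/\lambda_i$ completes (c).

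(d) Let $0\le\eta\le L$, so that $\tau\ge1/2$ and $K(1-\tau)\ge1/(2e)$. Put $\Xi=\sum_i(1-\tau)\gamma_i\ind\{T_i=i\}$. By \eqref{eq:N}, $tN(S)\ge\E(\Xi\mid S)/4$. By the counterpart of \eqref{eq:first}, $\E\Xi=\pr(S<m)\ge1-e^{-1/(2e)}$. Given the first $i$ votes, the expected sum of the terms of $\Xi$ from index $i$ onwards is the probability that the first negative vote occurs later, so it is at most one. Hence $\E\Xi^2\le2\E\Xi\le2$. The Paley--Zygmund inequality for $\E(\Xi\mid S)$ proves the first claim. For $\eta\ge L$, $\pr(S<m)\le K(1-\tau)\le1/e$.
\end{proof}

\section{Relative efficiency}\label{sec:re}
Consider the convex criterion
\begin{equation}\label{eq:Q}
Q(\vect\beta')=\sum_{j=1}^n\{\phi(S_j)\,b(-\eta_j')+\phi(m-S_j)\,b(\eta_j')\}=\sum_{j=1}^n\{N(S_j)\,b(\eta'_j)-\phi(S_j)\eta_j'\},
\end{equation}
where $\eta_j'=\vect\beta'^\T\vect X_j$. It is nonnegative, and it can be minimised by any routine for weighted logistic regression. Let $\widehat{\vect\beta}_U$ be a minimiser. If none exists, let $\widehat{\vect\beta}_U$ be any point at which $Q\le\inf Q+1$. Replacing $\phi(s)$ by $ks/m$ defines $\widehat{\vect\beta}_M$, the estimator of \citet{AM}. The rules $\widehat R_U$ and $\widehat R_M$ choose the positive class when the fitted linear predictor is positive.

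\subsection{Large samples}
Let $\mat I_{LR}=\E(t\vect X\vect X^\T)$ be the Fisher information in a ground-truth label, and let $\mat I_F=\E\{I(\eta)\vect X\vect X^\T\}$ be that in the votes. Following \citet{AM}, an estimator with asymptotic covariance $\mat I^{-1}/n$ has
\[
\mathrm{ARE}=\operatorname{trace}(\mat J\mat I_{LR}^{-1})/\operatorname{trace}(\mat J\mat I^{-1}).
\]
Here $\mat J\succeq\mat 0$ is half the Hessian of the error rate at $\vect\beta$, which is taken to exist and be nonzero whenever an ARE is mentioned. Their result is that $\widehat{\vect\beta}_M$ has $\mat I=k\mat I_{LR}$.

\begin{theorem}\label{thm:asym}
Under Assumption \ref{as:1}, $\sqrt n(\widehat{\vect\beta}_U-\vect\beta)$ converges in distribution to a normal vector with mean zero and covariance $\mat I_U^{-1}$, where
\[
\mat I_U\succeq k\mat I_{LR}+\E\{\Gamma(\eta)\vect X\vect X^\T\},\qquad
\mat I_U\succeq\tfrac14\E\{\Lambda(\eta)\vect X\vect X^\T\},\qquad
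\mat I_U\succeq\tfrac18\mat I_F .
\]
In particular, the ARE of $\widehat R_U$ is strictly larger than $m(1+\alpha)/(m+\alpha)$ whenever $m\ge3$.
\end{theorem}
\begin{proof}
We use the central limit theorem for convex M-estimation \citep{Niemiro}. Suppose that a convex loss has a square-integrable gradient near the population minimiser, and that its expectation has a positive definite Hessian $\mat H$ there. Then the estimator is asymptotically normal with covariance $\mat H^{-1}\mat G\mat H^{-1}/n$, where $\mat G$ is the covariance of the gradient at the minimiser.

The gradient of one term of \eqref{eq:Q} is bounded by $\phi(m)\|\vect X\|$. At $\vect\beta$ it equals $-\psi\vect X$, which has mean zero. Thus $\mat H=\E\{H(\eta)\vect X\vect X^\T\}$ and $\mat G=\E\{G(\eta)\vect X\vect X^\T\}$. Both are positive definite, since $H\ge kt$ and since $\psi\neq0$ on $\{S=0\}$. Hence the theorem applies, with $\mat I_U=\mat H\mat G^{-1}\mat H$.

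Expanding $(\mat H-\mat G)\mat G^{-1}(\mat H-\mat G)\succeq\mat 0$ gives $\mat I_U\succeq2\mat H-\mat G$, and Lemma \ref{lem:counts}(c) yields the first inequality. The same lemma gives $\mat G\preceq2\mat H$, so $\mat I_U\succeq\mat H/2$. The other two inequalities follow because $H\ge\Lambda/2$ and, by Lemma \ref{lem:fisher}, $I\le4H$. If $m\ge3$ then $d_2>0$, so $\Gamma>0$ everywhere and $\mat I_U^{-1}\prec\mat I_{LR}^{-1}/k$.
\end{proof}

\subsection{Finite samples}
The excess error rate of a rule $R$ over the Bayes rule $R_{\vect\beta}$ is
\[
\mathcal E(R;\vect\beta)=\E\big[\tanh(|\eta|/2)\,\ind\{R(\vect Y)\ne R_{\vect\beta}(\vect Y)\}\big].
\]
Uniform bounds on it require some regularity of the features. We use a condition on two-dimensional projections, of the kind found in \citet{DKTZ} and \citet{CLM}.

\begin{assumption}\label{as:2}
We have $p\ge2$, and there are constants $a>0$ and $A\ge1$ such that the following holds for all orthonormal $\vect u,\vect v$. First, $\E(\vect u^\T\vect Y)^2\le A$. Second, $(\vect u^\T\vect Y,\vect v^\T\vect Y)$ has a density $f(x,w)$ that is at least $1/A$ on $[-2a,2a]^2$. Third, $f(x,w)\le\bar f(w)$ for a function $\bar f$ with $\int(1+w^2)\bar f(w)\,dw\le A$.
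\end{assumption}

Standard normal features satisfy this for every $a$, with $A$ independent of $p$. So do standard multivariate $t$ features with more than two degrees of freedom. For $B\ge1$ and $0<\eps\le1$, define
\begin{gather*}
\Theta_B=\{\vect\beta:\ B\le\|\vect\beta_1\|\le2B,\ |\beta_0|\le a\|\vect\beta_1\|\},\\
\Psi(\eps)=\min\left\{1,\ \eps+\frac{\log(1+kB\eps)+\ell\min(1,B\eps)}{B}\right\},\qquad \ell=\min(B,L).
\end{gather*}
Let $\Psi_M(\eps)$ be the same expression with $\ell=1$. Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $p$, $m$, $\alpha$, $B$, $\eps$ or $\vect\beta$.

Fix $\vect\beta\in\Theta_B$, and let $\vect W$ be the projection of $\vect Y$ orthogonal to $\vect\beta_1$. For a unit vector $\vect v\perp\vect\beta_1$, the density of $(\eta,\vect v^\T\vect W)$ is at most $\bar f(w)/B$ everywhere, and at least $1/(2AB)$ on $[-aB,aB]\times[-a,a]$. Summing over an orthonormal basis shows that, for every $g\ge0$,
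\begin{equation}\label{eq:int}
\E g(\eta)\le\frac AB\int g(x)\,dx,\qquad \E\{g(\eta)\|\vect W\|^2\}\le\frac{(p-1)A}{B}\int g(x)\,dx.
\end{equation}
Also $\E\|\vect W\|^2\le(p-1)A$ and $\E\eta^2\le CB^2$. With $a_0=\min(a,1)$, define the band $\mathcal B_\rho=[a_0\rho/2,a_0\rho]$ and the rectangle $\Omega=[a_0/2,a_0]\times[-a_0,a_0]$. Half-planes may be open or closed, and the whole plane is counted as one.

\begin{lemma}\label{lem:count}
Let $1\le\rho\le B$ and $\kappa,\delta>0$. Let $E$ be an event determined by $(\vect Y,S)$ such that $\pr(E\mid\vect Y)\ge\kappa$ whenever $\eta\in\mathcal B_\rho$. There are $c$ and $C$, depending only on $a,A,\kappa,\delta$, such that if $n\rho/B\ge Cp$ then the following holds with probability at least $1-\delta$. For every unit vector $\vect v\perp\vect\beta_1$ and every half-plane $\Pi$ covering at least a quarter of $\Omega$, at least $cn\rho/B$ observations satisfy
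\[
E,\qquad \eta_j\in\mathcal B_\rho,\qquad (\eta_j/\rho,\vect v^\T\vect W_j)\in\Pi.
\]
The same is true with $-\eta$ in place of $\eta$.
\end{lemma}
\begin{proof}
Let $E'=E\cap\{\eta\in\mathcal B_\rho\}$. The density bounds give $\pr(E')\le A\rho/B$ and $\pr\{E',(\eta/\rho,\vect v^\T\vect W)\in\Pi\}\ge c\rho/B$. Each pair $(\vect v,\Pi)$ therefore defines a half-space of $\mathbb R^p$ whose probability given $E'$ is at least some $c'>0$.

By Chebyshev's inequality, with probability at least $1-\delta/2$ the number $n'$ of observations satisfying $E'$ is at least $cn\rho/B$. Given their indices, these observations are independent draws from the conditional law. For a class of sets of VC dimension $V$, the expected largest difference between empirical and true probabilities is at most an absolute constant times $\sqrt{V/n'}$ \citep[Theorem 8.3.23]{Vershynin}. Half-spaces have $V=p+1$. For $C$ large, Markov's inequality bounds the largest difference by $c'/2$ with probability at least $1-\delta/2$. The argument for $-\eta$ is identical.
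\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $0<\delta<1$. There is a constant $C$, depending only on $a,A,\delta$, such that for all $B\ge1$, $\vect\beta\in\Theta_B$ and $0<\eps\le1$,
\[
n\ge\frac{Cp}{\Psi(\eps)}\quad\Longrightarrow\quad\pr\{\mathcal E(\widehat R_U;\vect\beta)\le\eps\}\ge1-\delta.
\]
The same holds for $\widehat R_M$ with $\Psi_M$ in place of $\Psi$.
\end{theorem}
\begin{proof}
We treat the two rules together. For $\widehat R_M$, read $\phi(s)=ks/m$, $N=k$, $\zeta=0$ and $L=\ell=1$ throughout this proof. In both cases $1\le k\le N\le\phi(m)$ and, given $\vect Y$,
\begin{gather}
\E\xi^2\le ke^{-|\eta|},\qquad \E\zeta^2\le\min(1,e^{L-|\eta|}),\label{eq:var}\\
\pr\{tN(S)\ge c\}\ge c\quad(0\le\eta\le L),\qquad \pr\{\phi(S)\ge\phi(m)/4\}\ge1/3\quad(\eta\ge L).\label{eq:marks}
\end{gather}
For $\widehat R_U$ these follow from \eqref{eq:Lambda} and Lemma \ref{lem:counts}. For $\widehat R_M$ the last one follows from $\E(S/m)\ge1/2$, and the others are immediate.

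Lemma \ref{lem:count} and Markov's inequality will be used a bounded number of times, each with failure probability a fixed fraction of $\delta$. We argue on the event that all these applications succeed. The large constants $C_1$ and $C_2$ are chosen first and $C_*$ last. In Steps 1 and 2, the constants $c$ and $C$ do not depend on these three.

\medskip\noindent\emph{Step 1: local bound.} Let $0<h\le1/2$, $s=\log(1+kh^2)$ and $\sigma=\min(s,B)$. We show that
\begin{equation}\label{eq:step1}
n(\sigma+\ell h^2)/B\ge C_*p\quad\Longrightarrow\quad\mathcal E\le4Ah^2/B .
\end{equation}
Parametrise $\vect\beta'-\vect\beta$ linearly by $\vect\theta=(\theta_0,\theta_1,\vect\theta_2)$, with $\vect\theta_2\perp\vect\beta_1$, through
\[
z_j=\eta_j'-\eta_j=\theta_0+\theta_1\eta_j+\vect\theta_2^\T\vect W_j,\qquad\text{and put}\qquad\|\vect\theta\|_\rho^2=\theta_0^2+\rho^2\theta_1^2+\|\vect\theta_2\|^2.
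\]
Suppose that $\|\vect\theta\|_1\le h$, and let $w$ be the coordinate of $\vect W$ along $\vect\theta_2$ (along any direction orthogonal to $\vect\beta_1$ if $\vect\theta_2=\vect0$). The rule given by $\vect\beta'$ differs from the Bayes rule only where $|\eta|\le|\eta'-\eta|$, and hence only where $|\eta|\le2h(1+|w|)$. Since $\tanh(|\eta|/2)\le|\eta|/2$, its excess error is at most $B^{-1}\int2h^2(1+|w|)^2\bar f(w)\,dw\le4Ah^2/B$.

Write $N_j=N(S_j)$ and $D_j=b(\eta_j+z_j)-b(\eta_j)-\tau_jz_j\ge0$. Then
\[
F(\vect\theta):=Q(\vect\beta')-Q(\vect\beta)=\sum_j(N_jD_j-\xi_jz_j-\zeta_jz_j).
\]
This function is convex, vanishes at zero, and is at most one at the estimate. It therefore suffices to prove that $F>1$ on the sphere $\|\vect\theta\|_1=h$.

We need two general estimates. The first concerns curvature. From $b''(x+z)\ge e^{-|z|}b''(x)$,
\begin{equation}\label{eq:D}
D_j\ge t_j(e^{-|z_j|}-1+|z_j|)\ge t_j\min(z_j^2,|z_j|)/3.
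\end{equation}
For a unit vector $(e_0,e_1,e_2)$ and small $c$, the strip $\{(x,w):|e_0+e_1x+e_2w|<c\}$ covers at most half of $\Omega$. Indeed, it misses $\Omega$ if $e_1^2+e_2^2\le1/16$, and otherwise it has width at most $8c$. One of the two complementary half-planes thus covers a quarter of $\Omega$. Applying this to $(\theta_0,\rho\theta_1,\|\vect\theta_2\|)/\|\vect\theta\|_\rho$ shows that, under the conditions of Lemma \ref{lem:count},
\begin{equation}\label{eq:curv}
\sum_{j:\ \eta_j\in\mathcal B_\rho,\ E\text{ holds}}\min(z_j^2,|z_j|)\ge\frac{cn\rho}{B}\min(\|\vect\theta\|_\rho^2,\|\vect\theta\|_\rho)\qquad\text{for all }\vect\theta.
\end{equation}
The second estimate concerns linear terms. If $\chi$ is a function of $(\vect Y,S)$ with $\E(\chi\mid\vect Y)=0$, the Cauchy--Schwarz and Markov inequalities give
\begin{equation}\label{eq:lin}
\Big|\sum_j\chi_jz_j\Big|\le C\|\vect\theta\|_\rho\big[n\,\E\{\chi^2(1+\eta^2/\rho^2+\|\vect W\|^2)\}\big]^{1/2}\qquad\text{for all }\vect\theta.
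\end{equation}

From now on let $\|\vect\theta\|_1=h$, and put
\[
F_0=\frac12\sum_{j:\,\eta_j\in\mathcal B_\ell}N_jD_j-\sum_j\zeta_jz_j.
\]
For $\widehat R_M$, $F_0\ge0$. For $\widehat R_U$ we have $s\le\log(1+k)\le L$, so $\sigma\le\ell$ and $n\ell/B\ge C_*p/2$. The expectation in \eqref{eq:lin} with $\chi=\zeta$ and $\rho=\ell$ is at most $Cp\ell/B$. If $L\le B$ this follows from \eqref{eq:int} and \eqref{eq:var}, and if $L>B$ it follows from the second moment bounds. Let $r=\|\vect\theta\|_\ell\ge h$. Using \eqref{eq:marks}, \eqref{eq:D} and \eqref{eq:curv} with $E=\{tN\ge c\}$, we obtain for $\widehat R_U$
\begin{equation}\label{eq:F0}
F_0\ge\frac{cn\ell}{B}\min(r^2,r)-Cr\sqrt{\frac{pn\ell}{B}}\ge\frac{cn\ell h^2}{2B}-C'p .
\end{equation}
The second inequality uses the arithmetic--geometric mean inequality if $r\le1$, and the size of $n\ell/B$ if $r>1$. There are now two cases.

\emph{Case $\ell h^2>C_1\sigma$.} This does not arise for $\widehat R_M$, because $\sigma\ge h^2/2$. For $C_1$ large, we have $\sigma=s$ and the band $\mathcal B_\ell$ is disjoint from $[-2s,2s]$. For observations with $|\eta_j|\le2s$, minimising over $z_j$ gives
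\[
kD_j-\xi_jz_j\ge-k\,\mathrm{KL}\{\mathrm{Bernoulli}(S_j/m)\,\|\,\mathrm{Bernoulli}(\tau_j)\}\ge-\frac{\xi_j^2}{kt_j},
\]
since the Kullback--Leibler divergence is at most the chi-squared divergence. The last fraction has conditional mean one. By \eqref{eq:int} and Markov's inequality, its sum over these observations is at most $Cns/B$.

For the other observations, apply \eqref{eq:lin} with $\rho=1$ and $\chi=\xi\ind\{|\eta|>2s\}$. The expectation there is at most $Cpke^{-s}/B$, and $kh^2e^{-s}=1-e^{-s}\le s$. Hence $|\sum_j\chi_jz_j|\le C\sqrt{pns/B}\le C(p+ns/B)$. Together with \eqref{eq:F0}, this gives
\[
F\ge cn\ell h^2/B-Cns/B-Cp .
\]
The right side exceeds one when $C_1$ and then $C_*$ are large enough.

\emph{Case $\ell h^2\le C_1\sigma$.} Now $n\sigma/B\ge C_*p/(1+C_1)$. Use \eqref{eq:curv} with $\rho=\max(1,\sigma/4)$ and $E$ the sure event. On $\mathcal B_\rho$ we have $t\ge ce^{-s/4}$, so $k\sum_jD_j\ge cnkh^2e^{-s/4}/B$. By \eqref{eq:lin} with $\rho=1$, $|\sum_j\xi_jz_j|\le Ch\sqrt{pnk/B}$. Put
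\[
\mu=nkh^2e^{-s/2}/B=2n\sinh(s/2)/B\ge n\sigma/B.
\]
Since $F_0\ge-Cp$ for both rules,
\[
F\ge\frac k2\sum_jD_j-\sum_j\xi_jz_j+F_0\ge e^{s/4}(c\mu-C\sqrt{p\mu})-Cp>1
\]
for $C_*$ large. This proves \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: coarse bound.} We show that
\begin{equation}\label{eq:step2}
B\eps\ge C_2L\quad\text{and}\quad n\eps\ge C_*p\quad\Longrightarrow\quad\mathcal E\le C\eps.
\end{equation}
Let $\rho=B\eps$. For $C_2\ge2/a_0$, the band $\mathcal B_\rho$ lies in $[L,\infty)$. The fitted rule chooses the positive class when $e_0+e_1\eta/\rho+e_2w>0$, for some unit vector $\vect e=(e_0,e_1,e_2)$ and some coordinate $w=\vect v^\T\vect W$. Consider the sum of the areas of
\[
\{(x,w)\in\Omega:e_0+e_1x+e_2w\le0\}\quad\text{and}\quad\{(x,w)\in\Omega:e_0-e_1x+e_2w>0\}.
\]
This sum is continuous in $\vect e$ on the unit sphere, and the two sets cover $\Omega$ when $e_1\le0$. Hence there is $\kappa_0>0$, depending only on $a$, such that one of them covers a quarter of $\Omega$ whenever $e_1\le\kappa_0$.

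Apply Lemma \ref{lem:count} to $\eta$ with $E=\{\phi(S)\ge\phi(m)/4\}$, and to $-\eta$ with $E=\{\phi(m-S)\ge\phi(m)/4\}$. This is permitted by \eqref{eq:marks} and the symmetry between the classes. If $e_1\le\kappa_0$, it follows that at least $cn\eps$ observations each contribute at least $\phi(m)(\log2)/4$ to $Q$ at the estimate.

On the other hand, $b(\eta)-\tau\eta$ is the entropy of a Bernoulli$(\tau)$ variable, which is nonnegative and integrable in $\eta$. By \eqref{eq:int},
\[
\E Q(\vect\beta)=n\,\E[N(S)\{b(\eta)-\tau\eta\}]\le Cn\phi(m)/B.
\]
At the estimate $Q\le Q(\vect\beta)+1$. By Markov's inequality, $e_1\le\kappa_0$ would thus imply $cn\eps\le Cn/B+1$, which is false for large $C_2$ and $C_*$. So $e_1>\kappa_0$. The fitted rule then differs from the Bayes rule only where $|\eta|\le\rho(1+|w|)/\kappa_0$. This set has probability at most $C\rho/B=C\eps$, which proves \eqref{eq:step2}.

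\medskip\noindent\emph{Step 3: combining the bounds.} Suppose that $n\Psi(\eps)$ is at least a sufficiently large multiple of $p$. If $B\eps\le1/4$, take $h=\sqrt{B\eps}$. Then $B\Psi(\eps)\le\sigma+2\ell h^2$, and \eqref{eq:step1} gives $\mathcal E\le4A\eps$.

If $B\eps>1/4$, take $h=1/2$. Since $\log(1+kB\eps)\le s+4B\eps$, we have $B\Psi(\eps)\le\min(B,\,5B\eps+s+L)$. When $B\eps\le C_2(s+L)$, this is at most $C(\sigma+\ell)$, and \eqref{eq:step1} gives $\mathcal E\le A/B\le4A\eps$. When $B\eps>C_2(s+L)$, we have $\Psi(\eps)\le6\eps$, and \eqref{eq:step2} applies.

In all cases $\mathcal E\le C\eps$, with $C\ge1$. The function $\Psi$ is concave and vanishes at zero, so $\Psi(\eps/C)\ge\Psi(\eps)/C$. Replacing $\eps$ by $\eps/C$ finishes the proof.
\end{proof}

\subsection{Optimality}
A procedure is any map, possibly randomised, from $(\vect Y_j,S_j)_{j\le n}$ to a classification rule. The rule need not be linear, and the procedure may know $m$, $\alpha$, $B$, $\eps$ and the distribution of $\vect Y$.

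A direct Kullback--Leibler bound is too weak here, because one example near the boundary can carry information of order $k$. However, each example informs only one direction of the parameter space. The proof sets the highly informative examples aside and works in the directions that they leave untouched.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:1} and \ref{as:2} hold. There are $c,\eps_0>0$, depending only on $a$ and $A$, with the following property. If $B\ge1$, $0<\eps\le\eps_0$ and $n\le cp/\Psi(\eps)$, then for every procedure $\widehat R$ there is $\vect\beta\in\Theta_B$ such that $\pr\{\mathcal E(\widehat R;\vect\beta)\le\eps\}\le1/4$.
\end{theorem}
\begin{proof}
Put $q=p-1$ and $h=\max(\sqrt{B\eps},B\eps)$. Fix a unit vector $\vect u$, let $\eta=B\vect u^\T\vect Y$, and let $\vect W$ be the projection of $\vect Y$ on $\vect u^\perp$. For $\vect g\in\vect u^\perp$, consider the parameter with intercept zero and slope $B\vect u+\vect g$. Its linear predictor is $\eta+\vect g^\T\vect W$, and it belongs to $\Theta_B$ if $\|\vect g\|\le B$. Say that a rule \emph{succeeds at} $\vect g$ if $\|\vect g\|\le B$ and its excess error at this parameter is at most $\eps$.

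\medskip\noindent\emph{Step 1: a rule succeeds only on a small set.} Suppose that a rule succeeds at two distinct points $\vect g$ and $\vect g'$. Write the two normalised slopes as $\vect v_1\cos\vartheta\pm\vect v_2\sin\vartheta$, with $\vect v_1,\vect v_2$ orthonormal and $0<\vartheta\le\pi/4$. The event
\[
a/2\le\vect v_2^\T\vect Y\le a,\qquad|\vect v_1^\T\vect Y|\le(a/4)\sin\vartheta
\]
has probability at least $c\sin\vartheta$. On it the two linear predictors have opposite signs and absolute values at least $(a/4)B\sin\vartheta$. At each such point the rule disagrees with one of the two Bayes rules. Therefore $2\eps\ge c\sin\vartheta\min(1,B\sin\vartheta)$, which gives $B\sin\vartheta\le Ch$.

A normalised slope $\vect v$ determines $B\vect u+\vect g=B\vect v/(\vect u^\T\vect v)$, and $\vect u^\T\vect v\ge1/\sqrt2$. Hence $\|\vect g-\vect g'\|\le CB\sin\vartheta$. The set on which a rule succeeds thus has diameter at most $C_0h$, where $C_0$ depends only on $a$ and $A$.

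Choose $C_3\ge1$ with $2eC_0^2/C_3^2\le e^{-32}$. Give $\vect g$ the centred normal prior on $\vect u^\perp$ with covariance $C_3^2h^2/q$ times the identity. For $\eps\le\eps_0=1/(10C_3^2)$,
\begin{equation}\label{eq:prior}
\pr(\|\vect g\|>B)\le C_3^2h^2/B^2\le C_3^2\eps\le1/10.
\end{equation}

\medskip\noindent\emph{Step 2: Hellinger distances.} Let $P_x$ be the law of $S$ when the linear predictor is $x$, and let $\mathcal H(x,z)=\sum_{l=0}^m\{P_{x+z}(l)^{1/2}-P_x(l)^{1/2}\}^2\le2$. Define
\[
f_1(x)=ke^{-|x|/2},\qquad f_2(x)=\min(1,e^{L-|x|/2}),\qquad f_3(x)=(1+x^2)^{-1}.
\]
We claim that $\mathcal H(x,z)\le Cz^2(f_1+f_2+f_3)(x)$. If $|z|\ge(1+|x|)/2$, this holds because $z^2f_3(x)\ge1/4$. Otherwise every $x'$ between $x$ and $x+z$ has $|x'|\ge(|x|-1)/2$. The curve $x'\mapsto P_{x'}^{1/2}$ has speed $I(x')^{1/2}/2$, so the claim follows from Lemma \ref{lem:fisher} and \eqref{eq:Lambda}.

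Given $\vect Y$, we may write $\vect g^\T\vect W=C_3h\|\vect W\|Z_0/\sqrt q$ with $Z_0$ standard normal. Consequently
\begin{equation}\label{eq:hell}
\mathcal H(\eta,\vect g^\T\vect W)\le C(1+Z_0^2)\kappa,\qquad\kappa:=\min\{1,\,h^2(f_1+f_2+f_3)(\eta)\|\vect W\|^2/q\}.
\end{equation}
The variable $\kappa$ depends only on $\vect Y$ and is positive almost surely. To bound its mean, put $b_i=\E\min\{1,h^2f_i(\eta)\|\vect W\|^2/q\}$. By \eqref{eq:int}, for every $r\ge0$,
\[
b_i\le\frac AB\Big(2r+h^2\int_{|x|>r}f_i(x)\,dx\Big).
\]
Taking $r=2\log(1+kh^2)$ gives $b_1\le C\log(1+kh^2)/B\le2C\log(1+kB\eps)/B$.

If $h\le1$, so that $h^2=B\eps$, take $r=0$ for $i=2,3$. Since also $b_2\le Ah^2$, we get $b_2+b_3\le C\ell h^2/B=C\ell\eps$. If $h>1$, so that $h=B\eps$, take $r=2L+2h$ for $i=2$ and $r=h$ for $i=3$. Since also $b_2\le1$, we get $b_2+b_3\le C(\ell+h)/B$. As $\E\kappa\le\min(1,b_1+b_2+b_3)$, in both cases
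\begin{equation}\label{eq:kappa}
\E\kappa\le C\Psi(\eps).
\end{equation}

\medskip\noindent\emph{Step 3: setting aside informative examples.} For observation $j$, abbreviate $P=P_{\eta_j+\vect g^\T\vect W_j}$ and $P^0=P_{\eta_j}$, and let $\mathcal H$ be their squared Hellinger distance as above. Put $\mathcal F=\{l:P(l)>4P^0(l)\}$. Define $\widetilde S_j=*$ if $S_j\in\mathcal F$, and $\widetilde S_j=S_j$ otherwise. Let $\mathbb P$ be the joint law of $\vect g$ and all the $(\vect Y_j,\widetilde S_j,S_j)$.

Define a second law $\mathbb Q$ in which $\vect g$ and the features have the same distribution as before. Given these, the pairs $(\widetilde S_j,S_j)$ are drawn independently as follows. First draw $\widetilde S_j$ from $(P^0+\kappa_j\delta_*)/(1+\kappa_j)$, where $\delta_*$ is the unit mass at $*$. If $\widetilde S_j\ne*$, set $S_j=\widetilde S_j$. Otherwise draw $S_j$ from $P(\cdot\mid\mathcal F)$, or set $S_j=0$ if $\mathcal F$ is empty.

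The two laws differ only in the conditional distribution of the $\widetilde S_j$. By the chain rule, $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)$ is the sum over $j$ of the expectations of
\begin{equation}\label{eq:KL}
\sum_{l\notin\mathcal F}P(l)\log\frac{P(l)}{P^0(l)}+P(\mathcal F)\log\frac{P(\mathcal F)}{\kappa_j}+\log(1+\kappa_j).
\end{equation}
For $0\le x\le4$ we have $x\log x-x+1\le(x-1)^2\le9(\sqrt x-1)^2$. Also $P(\mathcal F^c)\le P^0(\mathcal F^c)$. The first term of \eqref{eq:KL} is therefore at most $9\mathcal H$. On $\mathcal F$ we have $\sqrt P-\sqrt{P^0}\ge\sqrt P/2$, so $P(\mathcal F)\le4\mathcal H$. The second term is therefore at most $16\mathcal H^2/\kappa_j$. The third is at most $\kappa_j$.

Let $n_*$ be the number of $j$ with $\widetilde S_j=*$. By \eqref{eq:hell} and \eqref{eq:kappa}, both $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)$ and $\E_{\mathbb P}n_*$ are at most $Cn\Psi(\eps)$. Since $p\le2q$, a small enough constant $c$ in the theorem ensures that
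\begin{equation}\label{eq:small}
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le q/10,\qquad\mathbb P(n_*>q/2)\le1/10.
\end{equation}

\medskip\noindent\emph{Step 4: the remaining directions.} Let $E$ be the event that $\widehat R$ succeeds at $\vect g$ and $n_*\le q/2$. Under $\mathbb Q$, the variables $(\vect Y_j,\widetilde S_j)_{j\le n}$ are independent of $\vect g$. Given them, the law of the $S_j$ depends on $\vect g$ only through its projection on $\mathcal V=\operatorname{span}\{\vect W_j:\widetilde S_j=*\}$.

Condition on all the $(\vect Y_j,\widetilde S_j,S_j)$, on this projection, and on any randomisation in the procedure. This fixes $\widehat R$. The component of $\vect g$ orthogonal to $\mathcal V$ retains its normal prior, and it has dimension $q'\ge q/2$ if $n_*\le q/2$. By Step 1, success requires this component to lie in a fixed ball of radius $C_0h$. The unit ball of $\mathbb R^{q'}$ has volume at most $(2\pi e/q')^{q'/2}$. Bounding the normal density by its maximum, the conditional probability of success is at most
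\[
\left(\frac{eqC_0^2}{q'C_3^2}\right)^{q'/2}\le e^{-16q'}\le e^{-8q}.
\]
Thus $\mathbb Q(E)\le e^{-8q}$. The data-processing inequality gives $\mathbb P(E)\log\{1/\mathbb Q(E)\}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2$, and so $\mathbb P(E)\le1/10$. By \eqref{eq:small}, $\widehat R$ succeeds with $\mathbb P$-probability at most $1/5$. By \eqref{eq:prior}, its average probability of success given $\|\vect g\|\le B$ is at most $2/9<1/4$. Some such $\vect g$ gives the required parameter.
\end{proof}

Let $n_V(\eps)$ be the smallest sample size at which some procedure using the votes has $\pr(\mathcal E\le\eps)\ge3/4$ for all $\vect\beta\in\Theta_B$. Define $n_G(\eps)$ in the same way for the ground-truth labels, and put $\mathrm{RE}(\eps)=n_G(\eps)/n_V(\eps)$.

\begin{corollary}\label{cor:re}
Under Assumptions \ref{as:1} and \ref{as:2}, for all $p\ge2$, $m\ge1$, $\alpha>0$, $B\ge1$ and $0<\eps\le\eps_0$,
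\[
n_V(\eps)\asymp p/\Psi(\eps),\qquad n_G(\eps)\asymp p/\eps,
\]
and \eqref{eq:main} holds. The implied constants depend only on $a$ and $A$.
\end{corollary}
\begin{proof}
The first statement combines Theorems \ref{thm:upper} and \ref{thm:lower}. When $m=1$, the pairs $(\vect Y,S)$ and $(\vect Y,Z)$ have the same law, and $\eps\le\Psi(\eps)\le3\eps$. This gives the second statement. Hence $\mathrm{RE}(\eps)\asymp\Psi(\eps)/\eps$, which is \eqref{eq:main} because $\min(1,x)/x\asymp1/(1+x)$.
\end{proof}

\begin{remark}
Within the range $\eps\le\eps_0$, Corollary \ref{cor:re} gives
\[
\mathrm{RE}(\eps)\asymp
\begin{cases}
k+\min(B,L),&\eps\le1/(kB),\\
\min(B,L),&\eps=1/B,\\
1,&\eps\ge L/B.
\end{cases}
\]
By Theorem \ref{thm:upper}, $\widehat R_M$ achieves a gain of order $k$ once $n$ reaches order $pB$. At coarser accuracy, \eqref{eq:k} can greatly overstate the value of the group. For example, if $\alpha\ge m$ then $k\ge m/2$, yet at $\eps=1/B$ no procedure gains more than a factor of order $1+\log m$.
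\end{remark}

\begin{remark}\label{rem:M}
The unadjusted rule is close to optimal under Assumption \ref{as:2}. Since $\min(1,x)\log(1+k)\le\log(1+kx)$, we have $\Psi\le\{1+L/\log(1+k)\}\Psi_M$. Moreover, $\gamma_i\le\min\{1,(1+\alpha)/(1+i)\}$ gives $K\le2k(1+\log m)$. Hence $\widehat R_M$ needs at most a factor of order $1+\log(1+\log m)$ more examples than the best procedure.
\end{remark}

\section{Normal discrimination}\label{sec:normal}
The gain from the adjustment is greatest when most examples lie far from the boundary. Consider the setting simulated by \citet{AM}: two equally likely normal classes with identity covariance and means $\pm(\Delta/2,0,\ldots,0)^\T$. We use only Theorem \ref{thm:asym} here.

In this model $\eta=\Delta y_1$, where $y_1$ is the first feature. Its density is $\varphi(y_1)e^{-\Delta^2/8}\cosh(\Delta y_1/2)$, with $\varphi$ the standard normal density, and $t=\{2\cosh(\Delta y_1/2)\}^{-2}$. The matrix $\mat I_{LR}$ is diagonal. Both $\varphi(y)$ and $y^2\varphi(y)$ are at most $(2\pi)^{-1/2}$, so each diagonal entry is at most
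\[
\frac{e^{-\Delta^2/8}}{4\sqrt{2\pi}}\int\frac{dy}{\cosh(\Delta y/2)}=\frac{\sqrt{2\pi}}{4\Delta}e^{-\Delta^2/8}.
\]
As $m\to\infty$ with $\alpha$ fixed, $K\to\infty$. By \eqref{eq:first} and \eqref{eq:Lambda}, $\Lambda(\eta)$ then increases to $1-t\ge3/4$. All eigenvalues of $\E(\vect X\vect X^\T)$ are at least one. By Theorem \ref{thm:asym}, the smallest eigenvalue of $\mat I_U$ therefore has lower limit at least $3/16$. It follows that, for every $\alpha>0$,
\[
\liminf_{m\to\infty}\mathrm{ARE}(\widehat R_U)\ge\frac{3\Delta e^{\Delta^2/8}}{4\sqrt{2\pi}},\qquad\text{whereas}\qquad\lim_{m\to\infty}\mathrm{ARE}(\widehat R_M)=1+\alpha.
\]
For $\Delta=4$ and $\alpha=1$, the first limit exceeds $8.8$ and the second is $2$. Their ratio is unbounded as $\Delta$ grows. The first limit is approached slowly, since $K$ grows like $\alpha\log m$.

\section{Conclusion}\label{sec:conclusion}
The efficiency $m(1+\alpha)/(m+\alpha)$ is that of a particular estimator at high accuracy. Giving more weight to runs of agreeing votes improves on it for every group of three or more, and the ceiling $1+\alpha$ no longer applies. The resulting estimator is still a weighted logistic regression. Under Assumption \ref{as:2} it has minimax sample complexity up to constants, without knowledge of the signal strength or the target accuracy. The matching lower bound shows that a large group is worth far less than the asymptotic figure when the accuracy sought is moderate.

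The finite-sample results hold at a fixed confidence level, and their constants have not been optimised. The adjusted counts also treat $\alpha$ as known and rely on the beta-binomial form of the votes, whereas the consistency of $\widehat{\vect\beta}_M$ needs only the correct mean. Remark \ref{rem:M} bounds the cost of using $\widehat{\vect\beta}_M$ instead by a factor of order $\log\log m$. We have not determined whether that factor can be avoided when $\alpha$ is unknown, and the extension to more than two classes also remains open.

\begin{thebibliography}{99}
\bibitem[Ahfock and McLachlan(2021)]{AM} Ahfock, D. and McLachlan, G. J. (2021). Harmless label noise and informative soft-labels in supervised classification. arXiv:2104.02872.
\bibitem[Bach(2010)]{Bach} Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 384--414.
\bibitem[Balcan and Long(2013)]{BL} Balcan, M.-F. and Long, P. M. (2013). Active and passive learning of linear separators under log-concave distributions. In \emph{Conference on Learning Theory}.
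\bibitem[Blackwell and MacQueen(1973)]{BM} Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Annals of Statistics}, 1, 353--355.
\bibitem[Chardon et~al.(2024)]{CLM} Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
\bibitem[Chen and Mazumdar(2026)]{CM} Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
\bibitem[Cheng et~al.(2022)]{CAD} Cheng, C., Asi, H. and Duchi, J. (2022). How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041.
\bibitem[Crowder(1978)]{Crowder} Crowder, M. J. (1978). Beta-binomial Anova for proportions. \emph{Applied Statistics}, 27, 34--37.
\bibitem[Diakonikolas et~al.(2020)]{DKTZ} Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. In \emph{Conference on Learning Theory}.
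\bibitem[Duchi and Wainwright(2013)]{DW} Duchi, J. C. and Wainwright, M. J. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.
\bibitem[Godambe(1985)]{Godambe} Godambe, V. P. (1985). The foundations of finite sample estimation in stochastic processes. \emph{Biometrika}, 72, 419--428.
\bibitem[Hsu and Mazumdar(2024)]{HM} Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. In \emph{Conference on Learning Theory}. arXiv:2307.04191.
\bibitem[Koltchinskii and Mendelson(2015)]{KM} Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}, 2015, 12991--13008.
\bibitem[Long(1995)]{Long} Long, P. M. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Transactions on Neural Networks}, 6, 1556--1559.
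\bibitem[Niemiro(1992)]{Niemiro} Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. \emph{Annals of Statistics}, 20, 1514--1533.
\bibitem[Vershynin(2018)]{Vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Williams(1982)]{Williams} Williams, D. A. (1982). Extra-binomial variation in logistic linear models. \emph{Applied Statistics}, 31, 144--148.
\bibitem[Wong and Shen(1995)]{WS} Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23, 339--362.
\end{thebibliography}
\end{document}
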